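# Projected Semi-Stochastic Methods Need Only $\kappa^{1/3}$ Projections under Weak Strong Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many Euclidean projections are needed to minimize $g(Aw)+q^\top w$ over a convex set under weak strong convexity. Let $\kappa$ be the usual finite-sum condition number. To gain a constant factor in accuracy, PS2GD uses order $\kappa$ projections, and accelerated methods use order $\sqrt\kappa$ in the worst case. We give a linearly convergent method that uses $O(\kappa^{1/3})$. When features outnumber examples, its mini-batch version has the arithmetic cost of accelerated variance reduction, apart from logarithms and an additive term polynomial in $\kappa$. We also prove a lower bound for all randomized methods. The exponent $1/3$ is optimal, and for every data matrix with a large enough kernel the number of projections is governed by the largest $j$ whose $j$th scaled singular value is at least $j$.

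## 1 Introduction

We study the problem

$$\min_{w\in\mathcal W}\ \{F(w):=g(Aw)+q^\top w\},\qquad A\in\mathbb R^{n\times d}.\tag{1}$$

Liu and Takáč [1] solve it by a projected semi-stochastic gradient method, PS2GD. The gradients within a mini-batch can be evaluated in parallel. The projections, one per step, are sequential, and for a general polytope each is a quadratic program. We ask how few projections suffice, and whether saving them must cost additional work on the data.

Let $\mathcal W^*\ne\emptyset$ be the solution set and $F^*$ the optimal value. Vector norms are Euclidean, and $\|\cdot\|$ on matrices is the operator norm.

**Assumption 1.** The function $g:\mathbb R^n\to\mathbb R$ is convex, its gradient is $L_g$-Lipschitz, and its gradient and proximal maps can be evaluated.

**Assumption 2.** The set $\mathcal W$ is closed and convex, and is accessed only through the projection $\operatorname{proj}_{\mathcal W}$. For some $\mu>0$,

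$$F(w)-F^*\ge\frac\mu2\operatorname{dist}(w,\mathcal W^*)^2\qquad\text{for all }w\in\mathcal W.$$

Let $s_1\ge s_2\ge\cdots$ be the singular values of $\sqrt{L_g/\mu}\,A$, and write $\ln_+=\max\{0,\ln\}$. Define

$$\kappa=\sum_j s_j^2,\qquad \nu=\max\bigl(\{0\}\cup\{j:s_j\ge j\}\bigr),\qquad \Phi(T)=T+\sum_j\ln_+\frac{s_j}{T}\quad(T\ge1).$$

Decreasing $\mu$ if necessary, we assume $\kappa\ge1$. From $\ln_+x\le x^2$ and $s_{\nu+1}<\nu+1$ we get

$$\Phi(\kappa^{1/3})\le2\kappa^{1/3},\qquad \Phi(\nu+1)\le(\nu+1)(1+\ln\kappa),\qquad \min_T\Phi(T)\le\max\{1,s_1\}.\tag{2}$$

**Remark 1.** The number $\kappa$ corresponds to the condition number of [1] in both settings considered there.

*Type I, primal setting.* Here $g(Aw)=\frac1n\sum_i g_i(a_i^\top w)$, and $g_i'$ has Lipschitz constant $L/\|a_i\|^2$. After scaling the rows to unit length, $L_g=L/n$ and $\|A\|_F^2=n$. Hence $\kappa=L/\mu$. The proximal map of $g$ splits into $n$ scalar problems.

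*Type II, dual setting.* For the dual support vector machine, $g=\frac12\|\cdot\|^2$ and the components are indexed by features. If they are $L$-smooth, then $\kappa=\|A\|_F^2/\mu\le L/\mu$.

**Remark 2.** If $g$ is strongly convex and $\mathcal W$ is a polytope, Assumption 2 follows from Hoffman's bound [1, 2, 3]. In general $\mu$ depends on $q$, as $F(w)=qw$ on $[0,1]$ shows. We therefore take $\mu$ itself as the parameter.

***Related Work.*** The theorem of [1] requires at least $\kappa$ projections per epoch, for every batch size. Restarted fast gradient methods use order $s_1$ projections per constant gain in accuracy [3]. The bounds for mini-batch Katyusha [4] require at least as many, while using only $O(n+\sqrt{n\kappa})$ component gradients. In the worst case $s_1$ has order $\sqrt\kappa$.

Projection counts have also been reduced by batching [5] and by smoothing [6]. The latter gives $O(1/\varepsilon)$ projections for Lipschitz objectives. Methods with a single projection [7] use gradients of a constraint function, which is a different oracle.

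Spectral information is known to help when the constraint is absent or can be used without charge. Conjugate gradients benefit from outlying eigenvalues [8]. Karmarkar, O'Carroll and Sidford [9] solve matrix games with $\widetilde O(\varepsilon^{-2/3})$ matrix–vector products. Loginov et al. [10] use Steiner points to exploit the geometry of a known feasible set, and Gladin [11] adapts cutting planes to the dimension spanned by observed gradients. These results do not count projections. Nesting a fast gradient method inside a $j$-dimensional cutting-plane method [12] multiplies the two costs, whereas we need them to add.

Several ingredients below are borrowed. The separating hyperplane comes from Tseng [13] and Solodov and Svaiter [14]. Cutting at the mean of a posterior distribution is the center-of-gravity idea, as used in [15, 16]. The final averaging is an accuracy certificate in the sense of [17]. Variance reduction by sampling both rows and columns appears in [18, 19]. Our lower bound adapts the random-matrix approach of Braverman, Hazan, Simchowitz and Woodworth [20].

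***Our contributions.*** First, we solve (1) with $O(\Phi(T))$ projections per epoch. With the best $T$, this never exceeds the accelerated bound, and it is always $O(\kappa^{1/3})$. For example, if $s_j^2=s_1^2/j$, the count falls from $s_1$ to $O(s_1^{2/3})$. Second, we show that $O(\kappa^{1/3})$ steps remain sufficient with mini-batches of examples and features, at the accelerated cost in arithmetic on the data. Third, we prove that $\Omega(\nu)$ projections are necessary. To our knowledge, no earlier bound that depends only on $\kappa$ and the accuracy improves on the exponent $1/2$ for projections.

## 2 Projected Algorithms and Gaussian Cuts

Rescale $w$ and the argument of $g$ so that $\mu=L_g=1$. The singular values of $A$ are then the $s_j$. We use this normalization from now on.

Given $w_k\in\mathcal W$, consider the proximal problem of minimizing $F(w)+\frac12\|w-w_k\|^2$ over $\mathcal W$. Call its solution $w_k^*$, and put $z_k^*=(w_k^*,\nabla g(Aw_k^*))$. For $z=(w,y)\in\mathbb R^{d+n}$, define

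$$\psi_k(z)=I_{\mathcal W}(w)+q^\top w+\tfrac12\|w-w_k\|^2+g^*(y),\qquad Sz=(A^\top y,-Aw),$$

where $I_{\mathcal W}$ is the convex indicator function. Then $\psi_k$ is $1$-strongly convex, $S$ is skew-symmetric, and

$$0\in\partial\psi_k(z_k^*)+Sz_k^*.\tag{3}$$

A standard primal–dual method for (3) needs a step size of order $1/s_1$. We take the step size $1/T$, which may be much larger, and use the result only to construct a hyperplane. The next query is chosen from a Gaussian distribution restricted by all previous hyperplanes.

Call $m$ a *center* of a probability measure if every closed half-space containing $m$ has mass at least $1/3$. The mean of a log-concave measure is a center. Fix $\gamma=1/3600$.

> **Algorithm 1: Projected Gaussian Cuts (PGC)**
>
> **Input:** $w_0\in\mathcal W$, $\Delta_0\ge F(w_0)-F^*$, $T\ge1$, and an epoch length $N$. Set $z_0=(w_0,\nabla g(Aw_0))$.
>
> For $k=0,1,2,\ldots$:
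>
> 1. Set $R=3(5/6)^k\sqrt{2\Delta_0}$, $\ \sigma^2=\gamma R^2/(18T)$, and $\pi_1=\mathcal N(z_k,\sigma^2I)$.
> 2. For $j=1,\ldots,N$:
>    - Choose a center $m_j$ of $\pi_j$, with $m_1=z_k$.
>    - Compute an estimate $G_j$ of $Sm_j$.
>    - Set $p_j=\arg\min_z\{\psi_k(z)+\langle G_j,z\rangle+\frac T2\|z-m_j\|^2\}$ and $\delta_j=m_j-p_j$.
>    - Compute an estimate $G_j'$ of $S\delta_j$, and set $v_j=T\delta_j-G_j'$.
>    - Let $\pi_{j+1}$ be $\pi_j$ conditioned on $\{z:\langle v_j,z-m_j\rangle\le0\}$.
> 3. With $\ell_j(u)=\langle v_j,m_j-u\rangle-\frac T2\|\delta_j\|^2$, find weights $\alpha_j\ge0$ summing to one such that
> $$\max_{\|u-z_k\|\le R}\ \sum_j\alpha_j\ell_j(u)\le2\gamma R^2.\tag{4}$$
> 4. Set $z_{k+1}=(w_{k+1},y_{k+1})=\sum_j\alpha_jp_j$.

Computing $p_j$ takes one projection and, by Moreau's identity, one proximal evaluation of $g$. The mean of $\pi_j$ lies in $z_k+\operatorname{span}(v_1,\ldots,v_{j-1})$. The left side of (4) equals $\sum_j\alpha_j\ell_j(z_k)+R\|\sum_j\alpha_jv_j\|$. Thus the centers and weights are computed in dimension at most $N$, without access to $A$, $g$ or $\mathcal W$.

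The *full-batch* version takes $G_j=Sm_j$ and $G_j'=S\delta_j$.

The *mini-batch* version uses a low-rank matrix $S_0$ and numbers $\omega_i\ge\|(S-S_0)\mathbf e_i\|^2$, computed once by Lemma 6. Here $\mathbf e_i$ is the $i$th coordinate vector. Given $x\ne0$, draw $b$ independent indices $i_1,\ldots,i_b$ with probabilities $\beta_i$, and set

$$\beta_i=\frac12\left(\frac{x_i^2}{\|x\|^2}+\frac{\omega_i}{\sum_l\omega_l}\right),\qquad \tilde x=\frac1b\sum_{t=1}^b\frac{x_{i_t}}{\beta_{i_t}}\mathbf e_{i_t},\qquad \widehat S(x)=S\tilde x+S_0(x-\tilde x).\tag{5}$$

Put $\widehat S(0)=0$. Each sampled index reads one row or one column of $A$, so the estimator combines the Type I and Type II sampling of [1]. At $j=1$ and every $\tau$ steps thereafter, set $\tilde m=m_j$ and compute $S\tilde m$ exactly. With fresh samples in each call, use

$$G_j=S\tilde m+\widehat S(m_j-\tilde m),\qquad G_j'=\widehat S(\delta_j).$$

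## 3 Complexity Result

Let $0<\varepsilon\le\Delta_0/2$ and $K=\lceil3\ln(\kappa\Delta_0/\varepsilon)\rceil$. After $K$ epochs, the method returns

$$\widehat w=\operatorname{proj}_{\mathcal W}\bigl(w_K-\kappa^{-1}\nabla F(w_K)\bigr).$$

All proofs are in Appendix B.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $N\ge10^5\Phi(T)$. Full-batch PGC is well defined and satisfies*

$$\operatorname{dist}(w_k,\mathcal W^*)\le(5/6)^k\sqrt{2\Delta_0},\qquad F(\widehat w)-F^*\le\varepsilon.$$

*In particular, for $T=\kappa^{1/3}$ and $N=\lceil2\cdot10^5T\rceil$, it uses*

$$O\!\left(\kappa^{1/3}\ln\frac{\kappa\Delta_0}{\varepsilon}\right)\tag{6}$$

*projections, proximal evaluations of $g$, and products with $A$ and $A^\top$.*

The next theorem removes the need for a full pass over the data at each step. We count real arithmetic operations. The notation $\widetilde O$ hides powers of $\ln(n+d)$ and $\ln(\kappa\Delta_0/\varepsilon)$.

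**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $r=\min\{n,d\}$. The parameters of PGC can be chosen so that, with probability at least $0.9$, it returns an $\varepsilon$-optimal point using (6) projections and proximal evaluations, and*

$$\widetilde O\!\left((n+d)\bigl(r+\sqrt{r\kappa}\bigr)+\operatorname{poly}\bigl(\min\{r,\kappa^{1/3}\}\bigr)\right)$$

*other operations.*

For $n\le d$, the first term is $\widetilde O((n+\sqrt{n\kappa})d)$. This is the dense cost of accelerated variance reduction [4]. It is now spread over order $\kappa^{1/3}$ sequential steps per epoch.

**Theorem 3.** *Fix any $A$ with $\dim\ker A\ge\nu$. There is a least-squares loss $g$, with $q=0$, for which the following holds. Consider a possibly randomized method that knows $F$ completely. Suppose that, for every polytope $\mathcal W\ni0$ satisfying Assumption 2, it returns with probability at least $1/2$ a point $\widehat w\in\mathcal W$ with*

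$$F(\widehat w)-F^*\le\frac{F(0)-F^*}{\kappa}.$$

*Then its worst-case number of projections is at least $\nu/41-2$.*

**Remark 3.** By (2), Theorems 1 and 3 agree up to logarithmic factors for each such matrix. Taking $A=[\,nI_n\ \ 0\,]\in\mathbb R^{n\times2n}$ gives $\nu=n=\kappa^{1/3}$, so the exponent in (6) is optimal. If this same objective is regarded as one component with smoothness $L=n^2$, the lower bound reads $\Omega(\sqrt{L/\mu})$. The improvement is therefore impossible for general finite sums. It comes from the linear-model structure in Remark 1.

The method also improves the projection count without smoothness or growth.

**Corollary 4.** *Let $g$ be convex and $L_0$-Lipschitz, with computable proximal maps. Let $\mathcal W$ be closed and convex, with diameter at most $D$. An $\varepsilon$-optimal point of (1) can be found with*

$$O\bigl(1+(L_0\|A\|_FD/\varepsilon)^{2/3}\bigr)$$

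*projections, proximal evaluations, and products with $A$ and $A^\top$.*

For the average hinge loss with $\|a_i\|\le1$, we have $L_0\|A\|_F\le1$. This gives $O((D/\varepsilon)^{2/3})$ projections in place of the $O(D/\varepsilon)$ of [6].

## 4 Conclusion

For linear models under weak strong convexity, the number of projections is determined up to logarithms by $\nu$, and has worst-case order $\kappa^{1/3}$. Mini-batches of examples and features attain the latter count at the accelerated cost in arithmetic on the data when $n\le d$.

These are complexity results, and we report no experiments. The constants are large, the method uses proximal maps of the loss, and Theorem 2 does not exploit sparsity. Its polynomial term can dominate when $\kappa$ is large relative to the dimensions. The lower bound does not settle the logarithmic factor in (6).

## Appendix A. Technical Results

Lemma 1 collects the published facts that we use.

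**Lemma 1.**

(a) [15, 21] *For a log-concave distribution with mean $m$ and covariance $\Sigma$, every $m'$ with $\|\Sigma^{-1/2}(m'-m)\|\le0.03$ is a center. For a standard Gaussian in dimension at most $N$, conditioned on at most $N$ half-spaces of joint mass at least $3^{-N}$, such a point can be found in $\operatorname{poly}(N,\Lambda)$ operations, with failure probability $e^{-\Lambda}$.*

(b) [22] *For a centered Gaussian vector $\xi$,*
$$\Pr(|\langle v_j,\xi\rangle|\le t_j\text{ for all }j)\ge\prod_j\Pr(|\langle v_j,\xi\rangle|\le t_j).$$

(c) (Prékopa–Leindler; see [23].) *If $\pi$ is $\mathcal N(z,\sigma^2I)$ conditioned on a convex set, then*
$$\pi(B)\pi(B')\le\exp\bigl(-\operatorname{dist}(B,B')^2/(4\sigma^2)\bigr).$$

(d) [24] *Let $Z_1,\ldots,Z_t$ be i.i.d. symmetric matrices of order $n+d$, with $0\preceq Z_i\preceq BI$ and $\mathbf EZ_i=I$. Their average is $\succeq I/2$, except with probability $(n+d)e^{-t/(8B)}$.*

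(e) ([25] and Bernstein's inequality.) *Let $X_1,\ldots,X_b$ be i.i.d. vectors with $\|X_i\|\le B$, and let $\xi$ be their average minus its expectation. Suppose $u$ is a fixed unit vector with $\mathbf E\langle X_i,u\rangle^2\le V^2$. For $\Lambda\ge1$ and an absolute constant $C$, with probability at least $1-4e^{-\Lambda}$,*
$$\|\xi\|\le CB\sqrt{\Lambda/b},\qquad|\langle\xi,u\rangle|\le C\bigl(V\sqrt{\Lambda/b}+B\Lambda/b\bigr).$$

Lemmas 2–5 concern one epoch. The first is the reason that the costs of large and small singular values add.

**Lemma 2 (Cuts with a margin).** *Let $M\succeq I$ and $\|u-z_k\|\le R$. Suppose that for every $j\le N$ we have $v_j\ne0$ and $\langle v_j,m_j-u\rangle\ge2\sigma\|M^{-1/2}v_j\|$. Then*
$$N\le3\left(\frac{R^2}{2\sigma^2}+\frac12\ln\det M\right).$$

Write $e_j=G_j-Sm_j$ and $e_j'=G_j'-S\delta_j$ for the estimation errors.

**Lemma 3 (Certificate).** *If $N\ge10^5\Phi(T)$ and $\|e_j'\|\le T\|\delta_j\|$ for all $j$, some weights make the left side of (4) at most $\gamma R^2$.*

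**Lemma 4 (One epoch).** *Suppose $\|z_k-z_k^*\|\le R$, $N\ge10^5\Phi(T)$, and for every $j$,*

$$\begin{aligned}\|e_j\|&\le\gamma\sqrt T R,&\qquad|\langle e_j,m_j-z_k^*\rangle|&\le\gamma R^2,\\ \|e_j'\|&\le\gamma T\|\delta_j\|,&\qquad|\langle e_j',m_j-z_k^*\rangle|&\le\gamma\sqrt T R\|\delta_j\|.\end{aligned}\tag{7}$$

*Then $\|z_{k+1}-z_k^*\|\le R/30$.*

**Lemma 5 (Movement of centers).** *For any sequence of cuts and all $i\le j$,*
$$\|m_j-m_i\|^2\le5\sigma^2(j-i+2).$$

In the remaining two lemmas, $T=\kappa^{1/3}$ and $\Lambda\ge\max\{1,\ln(n+d)\}$.

**Lemma 6 (Low-rank control variate).** *Let $k_0=\lceil48T\Lambda\rceil$. In $O(nd+(n+d)k_0^2)+\operatorname{poly}(k_0)$ operations, one can compute a factored matrix $S_0$ of rank at most $k_0$ and numbers $\omega_i\ge\|(S-S_0)\mathbf e_i\|^2$ such that*
$$\|S-S_0\|\le3T,\qquad\sum_i\omega_i\le16T^3,$$
*except with probability $0.01+e^{-\Lambda}$.*

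**Lemma 7 (Mini-batch error).** *Assume the conclusion of Lemma 6. For each $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. If $\tau\ge1$ and $b\ge C_\eta T\tau\Lambda$, then for fixed $x,u$, with probability at least $1-4e^{-\Lambda}$,*

$$\|\widehat S(x)-Sx\|\le\frac{\eta T}{\sqrt\tau}\|x\|,\qquad|\langle\widehat S(x)-Sx,u\rangle|\le\eta\sqrt{\frac T\tau}\,\|x\|\|u\|.$$

## Appendix B. Proofs

### B.1 Proof of Lemma 2

Let $\mathcal C$ be the intersection of the $N$ retained half-spaces. Each cut passes through a center, so $\pi_1(\mathcal C)\le(2/3)^N$.

The margin assumption gives $\mathcal C\supseteq u+B$, where

$$B=\{\xi:|\langle v_j,\xi\rangle|\le2\sigma\|M^{-1/2}v_j\|\text{ for all }j\}.$$

Since $B$ is symmetric, pairing $\xi$ with $-\xi$ and using $\cosh\ge1$ yields

$$\pi_1(u+B)\ge e^{-R^2/(2\sigma^2)}\,\mathcal N(0,\sigma^2I)(B).$$

Because $M\succeq I$, the density of $\mathcal N(0,\sigma^2I)$ is at least $(\det M)^{-1/2}$ times that of $\mathcal N(0,\sigma^2M^{-1})$. Under the latter measure, each slab defining $B$ extends two standard deviations in both directions. It therefore has mass at least $0.95$. Lemma 1(b) now gives

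$$(2/3)^N\ge e^{-R^2/(2\sigma^2)}(\det M)^{-1/2}\,0.95^N.$$

Take logarithms and use $\ln1.425>1/3$. $\square$

### B.2 Proof of Lemma 3

Let $M$ be obtained from $S^\top S/T^2$ by raising every eigenvalue below $1$ to $1$. Each nonzero $s_j$ occurs twice as a singular value of $S$, and $SS^\top=S^\top S$. Hence

$$\tfrac12\ln\det M=2\sum_j\ln_+(s_j/T),\qquad\|M^{-1/2}S\|\le T.$$

Since $v_j=T\delta_j-S\delta_j-e_j'$, it follows that $\|M^{-1/2}v_j\|\le3T\|\delta_j\|$.

Suppose some $u$ with $\|u-z_k\|\le R$ satisfies $\ell_j(u)\ge\gamma R^2$ for every $j$. Then every $v_j$ is nonzero, and

$$\langle v_j,m_j-u\rangle\ge\tfrac T2\|\delta_j\|^2+\gamma R^2\ge\sqrt{2\gamma T}\,R\|\delta_j\|=6\sigma T\|\delta_j\|\ge2\sigma\|M^{-1/2}v_j\|.$$

As $R^2/(2\sigma^2)=9T/\gamma$, Lemma 2 gives $N\le27\Phi(T)/\gamma<10^5\Phi(T)$. This is a contradiction. Therefore

$$\max_{\|u-z_k\|\le R}\ \min_j\ell_j(u)\le\gamma R^2.$$

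The functions $\ell_j$ are affine, so the minimax theorem supplies the weights. $\square$

### B.3 Proof of Lemma 4

Optimality of $p_j$ gives $T\delta_j-G_j\in\partial\psi_k(p_j)$. Consequently

$$\bar v_j:=T\delta_j-S\delta_j-e_j\in\partial\psi_k(p_j)+Sp_j.\tag{8}$$

Strong convexity of $\psi_k$, skew-symmetry of $S$, and (3) imply

$$\langle\bar v_j,p_j-z_k^*\rangle\ge\|p_j-z_k^*\|^2,\qquad\langle\bar v_j,\delta_j\rangle=T\|\delta_j\|^2-\langle e_j,\delta_j\rangle.$$

Neither relation requires $T\ge\|S\|$. Since $v_j=\bar v_j+e_j-e_j'$, the bounds (7) give

$$\begin{aligned}\ell_j(z_k^*)&\ge\|p_j-z_k^*\|^2+\tfrac T2\|\delta_j\|^2-2\gamma\sqrt T R\|\delta_j\|-\gamma R^2\\&\ge\|p_j-z_k^*\|^2-(2\gamma^2+\gamma)R^2.\end{aligned}$$

Weights satisfying (4) exist by Lemma 3. Apply (4) at $u=z_k^*$ to obtain

$$\|z_{k+1}-z_k^*\|^2\le\sum_j\alpha_j\|p_j-z_k^*\|^2\le4\gamma R^2=R^2/900.\qquad\square$$

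### B.4 Proof of Lemma 5

Assume $m_j\ne m_i$, and put $a=m_j-m_i$. The half-spaces

$$B=\{z:\langle a,z-m_i\rangle\le0\},\qquad B'=\{z:\langle a,z-m_j\rangle\ge0\}$$

are at distance $\|a\|$. We have $\pi_i(B)\ge1/3$. Every cut retains at least a third of the mass, so $\pi_i(B')\ge3^{-(j-i+1)}$. By Lemma 1(c), $\|a\|^2\le4\sigma^2(j-i+2)\ln3$. $\square$

### B.5 Proof of Lemma 6

We have $\|S\|_F^2=2T^3$. Sample $k_0$ columns of $S$ independently, with probabilities proportional to their squared norms. Let $Q$ be an orthonormal basis of their span, and put $P=QQ^\top$.

For a sampled column with unit direction $x$, the matrix $Y=2T^3xx^\top$ has mean $SS^\top$. With $H=SS^\top+T^2I$, the matrix

$$Z=H^{-1/2}(Y+T^2I)H^{-1/2}$$

has mean $I$ and satisfies $0\preceq Z\preceq3TI$. By Lemma 1(d), except with probability $e^{-\Lambda}$, the sample average $\bar Y$ satisfies $H\preceq2(\bar Y+T^2I)$. Testing this on vectors orthogonal to $Q$ gives $\|(I-P)S\|\le T$. By skew-symmetry,

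$$\|S-PSP\|\le\|(I-P)S\|+\|S(I-P)\|\le2T.$$

It remains to estimate the small matrix $Q^\top SQ$. Let $Q_i^\top$ be the $i$th row of $Q$, and let $k'\le k_0$ be its number of columns. Sample $i$ and $l$ independently, each from the distribution $\|Q_i\|^2/k'$. Then

$$\frac{(k')^2S_{il}}{\|Q_i\|^2\|Q_l\|^2}\,Q_iQ_l^\top$$

is an unbiased estimate of $Q^\top SQ$. Its expected squared Frobenius norm is at most $2k_0^2T^3$. By Markov's inequality, the average $B$ of $\lceil200k_0^2T\rceil$ copies has Frobenius error at most $T$ with probability at least $0.99$.

Set $S_0=QBQ^\top$ and $\omega_i=2\|S\mathbf e_i\|^2+2\|S_0\mathbf e_i\|^2$. Then $\|S-S_0\|\le3T$, and

$$\sum_i\omega_i\le4T^3+2\bigl(\sqrt{2T^3}+T\bigr)^2\le16T^3.$$

The column norms of $S$ cost $O(nd)$. Computing $Q$ and all the norms $\|S_0\mathbf e_i\|=\|BQ_i\|$ costs $O((n+d)k_0^2)$. Forming $B$ costs $\operatorname{poly}(k_0)$. $\square$

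### B.6 Proof of Lemma 7

Put $E=S-S_0$. By (5), $\widehat S(x)-Sx=E(\tilde x-x)$. This is the centered average of $b$ copies of $X=x_iE\mathbf e_i/\beta_i$.

The arithmetic–geometric mean inequality applied to $\beta_i$ gives

$$\|X\|\le\|x\|\Bigl(\sum_l\omega_l\Bigr)^{1/2}\le4T^{3/2}\|x\|.$$

Also, $\beta_i\ge x_i^2/(2\|x\|^2)$ implies

$$\mathbf E\langle X,u\rangle^2\le2\|x\|^2\|E^\top u\|^2\le18T^2\|x\|^2\|u\|^2.$$

Apply Lemma 1(e) with $\Lambda/b\le1/(C_\eta T\tau)$. $\square$

### B.7 Proof of Theorem 1

For $w^*\in\mathcal W^*$, let $y^*=\nabla g(Aw^*)$. Smoothness and optimality give, for every $w\in\mathcal W$,

$$\tfrac12\|\nabla g(Aw)-y^*\|^2\le F(w)-F^*-\langle\nabla F(w^*),w-w^*\rangle\le F(w)-F^*.\tag{9}$$

In particular, $y^*$ does not depend on the choice of $w^*$.

Put $\rho_k=(5/6)^k\sqrt{2\Delta_0}$. We prove by induction that

$$\operatorname{dist}(w_k,\mathcal W^*)\le\rho_k,\qquad\|y_k-y^*\|\le2\rho_k.\tag{10}$$

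Assumption 2 and (9) give the case $k=0$.

Let $w^*$ be the solution nearest to $w_k$. Strong convexity of the proximal problem gives

$$2\bigl(F(w_k^*)-F^*\bigr)+\|w_k^*-w_k\|^2+\|w_k^*-w^*\|^2\le\rho_k^2.$$

By Assumption 2, this implies $\operatorname{dist}(w_k^*,\mathcal W^*)\le\rho_k/\sqrt2$. By (9), it also implies $\|z_k^*-(w_k,y^*)\|\le\rho_k$. Hence $\|z_k^*-z_k\|\le3\rho_k=R$.

In the full-batch version all errors vanish, so Lemma 4 gives $\|z_{k+1}-z_k^*\|\le\rho_k/10$. Therefore

$$\operatorname{dist}(w_{k+1},\mathcal W^*)\le\bigl(2^{-1/2}+0.1\bigr)\rho_k\le\rho_{k+1},\qquad\|y_{k+1}-y^*\|\le1.1\rho_k\le2\rho_{k+1}.$$

This proves (10). Finally, $\nabla F$ is $\kappa$-Lipschitz. The standard inequality for a projected gradient step yields

$$F(\widehat w)-F^*\le\frac\kappa2\operatorname{dist}(w_K,\mathcal W^*)^2\le\kappa(5/6)^{2K}\Delta_0\le\varepsilon.$$

The count (6) follows from (2). $\square$

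### B.8 Proof of Theorem 2

First suppose $\kappa^{1/3}\le r$. Use the mini-batch version with

$$T=\kappa^{1/3},\qquad N=\lceil2\cdot10^5T\rceil,\qquad\tau=\bigl\lceil\min\{T,\sqrt{r/T}\}\bigr\rceil,$$

$$\Lambda=\ln\bigl(10^3(n+d)NK\bigr),\qquad b=\lceil C_{\gamma/5}T\tau\Lambda\rceil.$$

*Correctness.* Suppose (10) holds at the start of an epoch. Then $\|z_k-z_k^*\|\le R$, and Lemma 5 gives

$$\|m_j-\tilde m\|\le R\sqrt{\tau/T},\qquad\|m_j-z_k^*\|\le5R.$$

Apply Lemma 7 with $u=m_j-z_k^*$, first to $x=m_j-\tilde m$ and then to $x=\delta_j$. In each application, both vectors are determined before the samples are drawn. The conclusions imply (7), so the induction in B.7 continues unchanged.

A union bound over preprocessing, centers and mini-batches bounds the failure probability by $0.01+(1+9NK)e^{-\Lambda}<0.1$.

*Cost.* Maintain an orthonormal basis of the span of the $v_j$, at cost $O(N(n+d))$ per step. Each $\pi_j$ is the product of a restricted Gaussian on this span and an unrestricted Gaussian on its complement. Lemma 1(a) therefore provides a center in $\operatorname{poly}(N,\Lambda)$ further operations.

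Nonexpansiveness of the proximal map gives

$$\|p_j-z_k^*\|\le(1+\sqrt\kappa)\|m_j-z_k^*\|+R.$$

Thus the convex program for the weights has data of size $R^2\operatorname{poly}(\kappa)$. By Lemma 3, additive accuracy $\gamma R^2$ suffices. The ellipsoid method achieves this in $\operatorname{poly}(N,\ln(2\kappa))$ operations.

The remaining work per epoch consists of $\lceil N/\tau\rceil$ full products and $N$ steps of cost $O((b+k_0+N)(n+d))$. Since $nd\le r(n+d)$, its total is

$$\widetilde O\!\left((n+d)\Bigl(r+\frac{rT}{\tau}+T^2\tau\Bigr)\right)=\widetilde O\!\left((n+d)\bigl(r+\sqrt{rT^3}\bigr)\right).$$

The cost of Lemma 6 fits within the asserted bound as well.

Now suppose $\kappa^{1/3}>r$. Use the full-batch version with $T=r$. Concavity of the logarithm gives

$$\Phi(r)\le r\bigl(1+\tfrac12\ln(1+\kappa/r^3)\bigr)\le2\kappa^{1/3}.$$

We may therefore choose $N$ to be both $O(\kappa^{1/3})$ and $\widetilde O(r)$. Centers and weights are computed as above. The other work per epoch is $\widetilde O(r^2(n+d))$, and $r^2\le\sqrt{r\kappa}$. $\square$

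### B.9 Proof of Theorem 3

Put $h=\lfloor\nu/41\rfloor$. We may assume $h\ge2$. Then $s_h\ge41h$ and $\kappa\ge\nu^3\ge(41h)^3$.

Let $U_1$ be the span of the first $h$ right singular vectors of $A$, and let $x_0$ be the $h$th one. Choose an $h$-dimensional subspace $U_2\subseteq\ker A$, and set

$$F(w)=\tfrac12\|A(w-x_0)\|^2.$$

Let $E$ be a uniformly random $h$-dimensional subspace of $U_1\oplus U_2$. Almost surely it is the graph of a linear map $X:U_1\to U_2$. This map is distributed as $\Gamma_2\Gamma_1^{-1}$, for independent standard Gaussian $h\times h$ matrices.

*Step 1: the instance usually satisfies Assumption 2.* The norm $\|Xx_0\|$ is distributed as $\chi_h/|\xi|$, where $\xi$ is an independent standard normal variable. Indeed, the reciprocal length of a column of $\Gamma_1^{-1}$ is the distance from one Gaussian row to the span of the others. Hence $\Pr(\|Xx_0\|\ge t)\le\sqrt h/t$.

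The top right singular vector $u$ of $X$, given a random sign, is uniform on the sphere and independent of $\|X\|$. It satisfies $\Pr(|\langle u,x_0\rangle|\le a)\le a\sqrt h$. Taking $a=1/(2\sqrt h)$ and using $\|Xx_0\|\ge\|X\||\langle u,x_0\rangle|$ gives the first of the following bounds. Independence gives the second, for every $a>0$:

$$\Pr(\|X\|\ge t)\le\frac{4h}t,\qquad\Pr\bigl(\|X\|\ge t,\ |\langle u,x_0\rangle|\le a\bigr)\le\frac{4h^{3/2}a}t.\tag{11}$$

Let $w^*=x_0+Xx_0$. For $w=x+Xx\in E$,

$$F(w)\ge\frac{s_h^2}2\|x-x_0\|^2\ge\frac{s_h^2}{2(1+\|X\|^2)}\|w-w^*\|^2.\tag{12}$$

With probability at least $0.9$, we have $\|X\|\le40h$. On that event, for every $B\ge41h$, the polytope $\mathcal W=E\cap[-B,B]^d$ contains $w^*$ and satisfies Assumption 2, with $F^*=0$.

Suppose the method always uses at most $h-2$ projections. Run it with the oracle $\operatorname{proj}_E$, stopping if it exceeds this budget. Choose $B$ so large that all answers lie in the cube with probability at least $0.99$. On this event they are also the projections onto $\mathcal W$.

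Let $\mathcal S$ be the event that its output has the form $\widehat w=x+Xx$, with

$$\|x-x_0\|\le\kappa^{-1/2},\qquad\|\widehat w\|\le B\sqrt d.$$

Since $F(0)=s_h^2/2$, the assumed guarantee and (12) imply

$$\Pr(\mathcal S)\ge0.9\cdot0.5-0.01=0.44.\tag{13}$$

*Step 2: one angle remains unknown.* Make an additional query at $\widehat w$. The event $\mathcal S$ is then determined by the transcript and the method's random choices.

After $j\le h-1$ queries, we may assume that $j$-dimensional subspaces $E_1\subseteq E$ and $E_2\subseteq E^\perp$ have been revealed. Complements here are taken in $U_1\oplus U_2$. Conditionally, $E=E_1\oplus E'$, where $E'$ is uniform in $(E_1+E_2)^\perp$.

This follows by induction. A query with a nonzero component in the unrevealed space almost surely reveals one new direction in each of $E$ and $E^\perp$. The conditional law is invariant under rotations of the remaining space. If a query has no such component, we reveal the answer to one that does.

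Pad the run to $h-1$ queries. The unrevealed space is now a plane, and $E'$ is a uniform line in it. Choose a unit vector in $U_2\cap E_2^\perp$. Its distance to $E$ is at most $|\sin\varphi|$, where $\varphi$ is a uniform angle. The smallest angle between $E$ and $U_2$ has cotangent $\|X\|$. Thus, conditionally on the transcript and for $t\ge1$,

$$\Pr(\|X\|\ge t\mid\text{transcript})\ge\frac2\pi\arctan\frac1t\ge\frac1{2t}.\tag{14}$$

*Step 3: contradiction.* On $\mathcal S\cap\{\|X\|\ge t\}$,

$$|\langle u,x_0\rangle|\le\|x-x_0\|+\frac{\|Xx\|}{\|X\|}\le\kappa^{-1/2}+\frac{B\sqrt d}t.$$

Combining (11) and (14) gives

$$\frac{\Pr(\mathcal S)}{2t}\le\frac{4h^{3/2}}t\left(\kappa^{-1/2}+\frac{B\sqrt d}t\right).$$

Multiply by $2t$ and let $t\to\infty$. We obtain $\Pr(\mathcal S)\le8\cdot41^{-3/2}<0.04$, contradicting (13). The method therefore needs at least $h-1\ge\nu/41-2$ projections. $\square$

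### B.10 Proof of Corollary 4

Multiply the objective by $4\gamma/\varepsilon$. Then rescale the variables so that $\mathcal W$ has diameter at most $1$ and the loss is $1$-Lipschitz. The matrix becomes $4\gamma L_0DA/\varepsilon$, and the required accuracy becomes $4\gamma$.

Run one full-batch epoch on this scaled problem, with

$$\psi(w,y)=I_{\mathcal W}(w)+q^\top w+g^*(y),\qquad z_0=(w_0,0),\qquad R=\sqrt2,$$

$$T=\max\{1,\|A\|_F^{2/3}\},\qquad N=\lceil2\cdot10^5T\rceil.$$

The domain of $\psi$ lies in the ball of radius $R$ around $z_0$. Lemma 3 does not use strong convexity, so weights satisfying (4) exist.

By (8) and skew-symmetry, every $u\in\operatorname{dom}\psi$ satisfies

$$\ell_j(u)\ge\langle v_j,p_j-u\rangle\ge\psi(p_j)-\psi(u)+\langle Su,p_j\rangle.$$

Averaging gives

$$\psi(z_1)-\psi(u)+\langle Su,z_1\rangle\le2\gamma R^2=4\gamma.$$

The supremum of the left side over $u$ is the duality gap at $z_1$, which bounds the primal error of $w_1$. Undoing the scaling proves the claim. $\square$
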